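# Circulant cores of minimally non ideal clutters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which consecutive ones circulant clutters $\mathscr{C}_n^k$, $2\le k\le n-1$, are cores of minimally non ideal clutters: they are exactly those for which $k$ divides $n+1$. For all $k,\ell\ge2$ we construct such a clutter on $k\ell-1$ vertices and prove an integer min-max formula for it. The formula shows that the clutter is also minimally non packing, and that all its proper minors have the max-flow min-cut property. Thus every pair of parameters allowed by the thin case of Lehman's theorem occurs. Using odd cycle minors, we bound from below the number of edges that any such construction must add to the core; for $k=\ell$ the bound is exponential in $k$. Finally, we give infinitely many thin Lehman matrices, circulant but without consecutive ones, which are not cores of minimally non ideal clutters. This answers a question of Cornuéjols, Guenin and Tunçel.

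*Keywords:* circulant clutter, set covering polyhedron, minimally non ideal clutter, Lehman matrix, packing property.

## 1 Background and results

Let $\mathscr{C}$ be a clutter on $n$ vertices with edge-vertex incidence matrix $M(\mathscr{C})$. It is *ideal* when

$$P(\mathscr{C})=\{x\in\mathbb{R}^n : M(\mathscr{C})x\ge\mathbf 1,\ x\ge \mathbf 0\}$$

has only integer vertices. It is *minimally non ideal* (mni) when it is not ideal but all its proper minors are. A *cover* is a set meeting every edge, and the minimal covers form the *blocker* $b(\mathscr{C})$. The edges of smallest cardinality form the *core* of $\mathscr{C}$. The circulant clutter $\mathscr{C}_n^k$ has vertex set $\mathbb{Z}_n$ and edges

$$A_i=\{i,i+1,\dots,i+k-1\},\qquad i\in\mathbb{Z}_n .$$

We identify sets and multisets with their incidence vectors, put $w(X)=\sum_{u\in X}w_u$, and write $J$ for the matrix of ones.

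The degenerate projective planes $\mathscr{J}_t$, with edges $\{1,\dots,t\},\{0,1\},\dots,\{0,t\}$, are mni. All other mni clutters are governed by the following result.

**Theorem 1.1 (Lehman [8]; see also [4])** *Suppose $\mathscr{C}$ is mni, has $n$ vertices, and is not isomorphic to any $\mathscr{J}_t$ with $t\ge3$. Let $k$ and $\ell$ be the smallest sizes of an edge and of a cover. Then:*

*(i) the cores of $\mathscr{C}$ and $b(\mathscr{C})$ have $n$ edges each, and the rows of their matrices $A$ and $B$ can be ordered so that $AB^T=J+dI$, where $d=k\ell-n\ge1$;*

*(ii) $\frac1k\mathbf 1$ is the only fractional vertex of $P(\mathscr{C})$.*

Square 0-1 matrices with $AB^T=J+dI$, $d\ge 1$, are called *Lehman matrices*, and they are *thin* if $d=1$. Much less is known about the converse problem: which Lehman matrices can be completed to mni clutters by adding larger edges? Mayhew, Pivotto and Royle [10] discuss this problem and its difficulty.

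The standard thin Lehman matrices are those of the clutters $\mathscr{C}_{k\ell-1}^k$, and few of these are themselves mni. Cornuéjols and Novick [7] proved that the mni clutters $\mathscr{C}_n^k$ are the odd cycles $\mathscr{C}_n^2$ and ten others, all with $n\le17$. The obstructions are smaller circulant minors. Argiroffo and Bianchi [3] and Aguilera [1] described these minors, and through them all the vertices of $P(\mathscr{C}_n^k)$.

Cornuéjols and Novick conjectured that every sufficiently large mni clutter, other than $\mathscr{J}_t$, has core $\mathscr{C}_n^2$ or $\mathscr{C}_n^{(n+1)/2}$. Wang [12] disproved this with a different family of square matrices, having $k=\ell$. Further mni clutters were obtained by adding edges to a core in [7], in the computer search of Lütolf and Margot [9], and by Aguilera, Katz and Tolomei [2]. To our knowledge, apart from finitely many pairs $(k,\ell)$, all published examples have $k=2$, $\ell=2$ or $k=\ell$.

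Our main result is that, for the clutters $\mathscr{C}_n^k$, Lehman's necessary condition is also sufficient. To state it in full we need some packing terminology.

For $w\in\mathbb{Z}_+^n$, let $\tau(\mathscr{C},w)$ be the least weight of a cover. Let $\nu(\mathscr{C},w)$ be the largest number of edges, repetitions allowed, whose sum is at most $w$. The clutter *packs* if $\nu=\tau$ for $w=\mathbf 1$, and it has the *max-flow min-cut* (MFMC) property if $\nu=\tau$ for all $w$. The MFMC property passes to minors and implies idealness [4]. A clutter is *minimally non packing* if it does not pack but all its proper minors do.

**Theorem 1.2** *For $2\le k\le n-1$, the following statements are equivalent:*

*(a) $\mathscr{C}_n^k$ is the core of an mni clutter.*

*(b) $k$ divides $n+1$.*

*(c) $\mathscr{C}_n^k$ is the core of a non ideal clutter which does not pack, and all of whose proper minors have the MFMC property.*

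The construction is explicit, and all the added edges pass through one vertex. Given $k,\ell\ge2$ and $n=k\ell-1$, let

$$B_i=\{i,\,i-k,\,\dots,\,i-(\ell-1)k\},\qquad i\in\mathbb{Z}_n .$$

We define $\mathscr{D}_{k,\ell}$ as the clutter of the inclusion-minimal sets among

- the sets $A_i$, $i\in\mathbb{Z}_n$, and
- the subsets of $\mathbb{Z}_n$ that contain $0$ and meet every $B_i$.

**Proposition 1.3** *For $k,\ell\ge2$, the core of $\mathscr{D}_{k,\ell}$ is $\mathscr{C}_{k\ell-1}^k$, and its blocker is isomorphic to $\mathscr{D}_{\ell,k}$.*

A packing of edges is always limited by the covers and by the total weight available. In $\mathscr{D}_{k,\ell}$ these are the only limitations, and theorem 1.2 will follow from this fact.

**Theorem 1.4** *Suppose $k,\ell\ge2$ and $n=k\ell-1$. Then, for every $w\in\mathbb{Z}_+^n$,*

$$\nu(\mathscr{D}_{k,\ell},w)=\min\left\{\tau(\mathscr{D}_{k,\ell},w),\ \left\lfloor \frac{w(\mathbb{Z}_n)}{k}\right\rfloor\right\}.$$

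Cornuéjols, Guenin and Margot [5] showed that a non ideal minimally non packing clutter is mni and, unless it is a degenerate projective plane, has $d=1$ in theorem 1.1. Together with theorem 1.2, this determines the possible parameters.

**Corollary 1.5** *Leave aside the clutters $\mathscr{J}_t$, $t\ge3$. There is a non ideal minimally non packing clutter with $n$ vertices, smallest edge size $k$ and smallest cover size $\ell$ if and only if $k,\ell\ge2$ and $n=k\ell-1$. In particular, there is one on $n$ vertices if and only if $n+1$ is composite.*

The clutters $\mathscr{D}_{k,\ell}$ have many edges in general. This cannot be avoided, because the added edges must cut off all the vertices of $P(\mathscr{C}_n^k)$ that come from proper odd cycle minors (see [1, theorem 1.9]).

**Theorem 1.6** *Suppose $k\ge6$, $\ell\ge3$ and $n=k\ell-1$. Let $f(k,\ell)$ be the least number of edges outside the core in an mni clutter with core $\mathscr{C}_n^k$. Then*

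$$\binom{\lfloor k/2\rfloor+\ell-4}{\lfloor k/2\rfloor-1}\ \le\ f(k,\ell)\ \le\ n^{2k-2}.$$

For fixed $k\ge 6$, both bounds are polynomials in $\ell$ whose degrees are linear in $k$. For $k=\ell$, the lower bound is at least $2^{\lfloor k/2\rfloor-1}$.

Cornuéjols, Guenin and Tunçel [6] asked whether every thin Lehman matrix is the core of an mni matrix. For $d>1$ the corresponding statement fails, for instance for the projective plane of order three [10]. Theorem 1.2 gives a positive answer for consecutive ones circulants. Our last result shows that the general answer is negative, even for circulant matrices. The matrices we use come from one-overlapped factorizations of cyclic groups, in the sense of Shinohara [11].

**Theorem 1.7** *Suppose $p,q\ge2$, $m=pq$ and $n=m^2-1$. The translates in $\mathbb{Z}_n$ of*

$$S=\{a+ma' : 0\le a,a'<p\}$$

*are the rows of a thin Lehman matrix, but they are not the core of any mni clutter.*

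The smallest example consists of the translates of $\{0,1,4,5\}$ modulo $15$. We leave open the characterization of cores among all thin Lehman matrices.

## 2 Proofs

Unless stated otherwise, $k,\ell\ge2$ and $n=k\ell-1$. We write $e_u$ for the unit vector at $u$.

As $a$ ranges over $0,\dots,k-1$ and $s$ over $0,\dots,\ell-1$, the number $a+sk$ takes each of the values $0,\dots,n$ once. Modulo $n$, it takes the value $0$ twice and every other value once. Therefore

$$|A_i\cap B_j|=\begin{cases}2&\text{if } i=j,\\ 1&\text{if } i\ne j,\end{cases} \tag{1}$$

and

$$\sum_{i\,:\,u\in A_i}B_i=\mathbf 1+e_u\qquad\text{for all }u\in\mathbb{Z}_n. \tag{2}$$

By (1), the matrices $A$ and $B$ with rows $A_i$ and $B_i$ satisfy $AB^T=J+I$, so they are non singular. Since $k\ell\equiv1 \pmod n$, we also have

$$B_u-B_{u-k}=e_u-e_{u-1}\qquad\text{for all }u\in\mathbb{Z}_n. \tag{3}$$

Write $\mathscr{D}=\mathscr{D}_{k,\ell}$. Let $\mathscr{D}^*$ be the clutter of the minimal sets among the $B_i$ and the sets that contain $0$ and meet every $A_i$.

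**Proof of proposition 1.3.** Suppose $X$ meets every $B_j$. Each vertex lies in $\ell$ of these sets, so $\ell|X|\ge n>\ell(k-1)$, and hence $|X|\ge k$. If $|X|=k$, then $\sum_j|X\cap B_j|=n+1$. In that case $BX=\mathbf 1+e_i=BA_i$ for some $i$, and so $X=A_i$. Thus the core of $\mathscr{D}$ is $\mathscr{C}_n^k$.

Next we show that $b(\mathscr{D})=\mathscr{D}^*$. Each set used to define $\mathscr{D}^*$ meets each set used to define $\mathscr{D}$, so the edges of $\mathscr{D}^*$ are covers of $\mathscr{D}$. Conversely, let $Y$ be a cover of $\mathscr{D}$. If $0\in Y$, then $Y$ contains an edge of $\mathscr{D}^*$, since it meets every $A_i$. If $0\notin Y$, then $Y$ contains some $B_j$: otherwise its complement would contain $0$ and meet every $B_j$, and would therefore contain an edge of $\mathscr{D}$.

Finally, multiplication by $\ell$ permutes $\mathbb{Z}_n$ and fixes $0$. It sends the $B_i$ to the intervals of length $\ell$, and the $A_i$ to the progressions of length $k$ and difference $\ell$. Hence it sends $\mathscr{D}^*$ to $\mathscr{D}_{\ell,k}$. $\square$

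The main step towards theorem 1.4 is an exchange property. For a multiset $Y$ of vertices, let

$$U(Y)=\{i\in\mathbb{Z}_n : A_i\cap Y=\emptyset\}.$$

**Lemma 2.1** *Suppose the multiset $Y$ contains $0$ and has at least $\ell$ elements, counted with multiplicity. Then*

$$Y+\sum_{i\in U(Y)}B_i$$

*is the sum of $|U(Y)|$ sets of the form $B_j$ and one multiset that contains $0$ and meets every $A_i$.*

**Proof.** We use induction on $|U(Y)|$, the case $U(Y)=\emptyset$ being trivial. If $U(Y)\neq\emptyset$, it is enough to find $i\in U(Y)$, $j\in\mathbb{Z}_n$ and a multiset $Y'$ containing $0$ such that

$$Y+B_i=Y'+B_j\qquad\text{and}\qquad U(Y')=U(Y)\setminus\{i\}. \tag{4}$$

Indeed, (4) implies $|Y'|=|Y|$, so the induction hypothesis applies to $Y'$.

Let $m=|Y|$. Choose integers $0=y_0\le y_1\le\dots\le y_m=n$ such that $y_0,\dots,y_{m-1}$ represent the elements of $Y$. Call $y_s-y_{s-1}$ the $s$-th *gap*. The sets $A_i$ missing $Y$ are the runs of $k$ integers lying strictly between two consecutive terms. Hence some gap is greater than $k$. The gaps add up to $n<km$, so some other gap is less than $k$.

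Choose $p$ and $q$, with $|p-q|$ minimum, such that the $p$-th gap is greater than $k$ and the $q$-th is less than $k$. All gaps between these two equal $k$. The reflection $x\mapsto n-x$ reverses the order of the gaps. Modulo $n$ it fixes $0$, and it sends the pair $(A_i,B_i)$ to $(A_{1-k-i},B_{1-k-i})$. We may therefore assume $p<q$.

Obtain $Y'$ by subtracting $1$ from each of $y_p,\dots,y_{q-1}$. The terms $y_0$ and $y_m$ do not move. The $p$-th gap decreases by one and is still at least $k$. The $q$-th gap increases by one and is at most $k$. No other gap changes. Consequently $y_p-k\in U(Y)$ and $U(Y')=U(Y)\setminus\{y_p-k\}$.

Since $y_p,\dots,y_{q-1}$ is a progression of difference $k$, equation (3) gives

$$Y-Y'=\sum_{s=p}^{q-1}\bigl(e_{y_s}-e_{y_s-1}\bigr)=\sum_{s=p}^{q-1}\bigl(B_{y_s}-B_{y_s-k}\bigr)=B_{y_{q-1}}-B_{y_p-k}.$$

Thus (4) holds with $i=y_p-k$ and $j=y_{q-1}$. $\square$

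**Proof of theorem 1.4.** Since $\mathscr{D}^*$ is isomorphic to $\mathscr{D}_{\ell,k}$, and $k,\ell\ge 2$ are arbitrary, it suffices to prove that $\nu(\mathscr{D}^*,w)=t$, where

$$t=\min\{\tau(\mathscr{D}^*,w),\ \lfloor w(\mathbb{Z}_n)/\ell\rfloor\}.$$

The edges of $\mathscr{D}^*$ have at least $\ell$ vertices, so $\nu(\mathscr{D}^*,w)\le t$. We construct a packing of $t$ edges. Put $c=\min\{t,w_0\}$.

Let $\mathscr{B}$ consist of the sets $B_j$ not containing $0$. Each is a block of consecutive terms in the ordering $k,2k,\dots,(n-1)k$ of $\mathbb{Z}_n\setminus\{0\}$. Hence the matrix of $\mathscr{B}$ is totally unimodular, and $\mathscr{B}$ has the MFMC property. Adding $0$ to a cover of $\mathscr{B}$ gives a cover of $\mathscr{D}^*$, so every cover of $\mathscr{B}$ has weight at least $\max\{0,t-w_0\}=t-c$. Therefore there are integers $z_j\ge0$, with $z_j=0$ whenever $0\in B_j$, such that

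$$\sum_jz_j=t-c\qquad\text{and}\qquad y:=w-\sum_jz_jB_j\ge\mathbf 0 .$$

If $c=0$ we are done, so assume $c\ge1$.

Each $A_i$ is a cover of $\mathscr{D}^*$, so $w(A_i)\ge t$. Using (1) and $w(\mathbb{Z}_n)\ge\ell t$, we obtain

$$y_0\ge c,\qquad y(\mathbb{Z}_n)\ge\ell c,\qquad y(A_i)=w(A_i)-(t-c)-z_i\ge c-z_i. \tag{5}$$

We now split $y$ by the usual cyclic colouring for intervals. List $0,1,\dots,n-1$ in increasing order, repeating each $u$ exactly $y_u$ times. For $1\le r\le c$, let $Y_r$ be the multiset of the entries whose positions are congruent to $r$ modulo $c$. By (5), every $Y_r$ contains $0$ and has at least $\ell$ elements.

If $0\in A_i$, then $A_i$ meets every $Y_r$. Otherwise, the entries belonging to $A_i$ are consecutive in the list, so $A_i$ meets $\min\{c,y(A_i)\}$ of the multisets. In both cases, (5) shows that $i$ belongs to at most $z_i$ of the sets $U(Y_r)$. Hence there are integers $z'_i\ge0$ with

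$$w=\sum_{r=1}^{c}\Bigl(Y_r+\sum_{i\in U(Y_r)}B_i\Bigr)+\sum_iz'_iB_i ,$$

and $t-c$ sets $B_i$ occur in this expression altogether.

Apply lemma 2.1 to each of the $c$ parentheses. This writes $w$ as the sum of $t-c$ sets $B_j$ and $c$ multisets that contain $0$ and meet every $A_i$. Each of these $t$ summands contains an edge of $\mathscr{D}^*$. $\square$

**Proof of theorem 1.2.** Here $n$ and $k$ are as in the statement. The implication (c) $\Rightarrow$ (a) holds because the MFMC property implies idealness.

Assume (a). The core has as many edges as vertices, so the clutter is not $\mathscr{J}_t$ with $t\ge 3$. By theorem 1.1, some cover meets $A_0$ in $d+1$ vertices and $A_1$ in one vertex. As $|A_0\setminus A_1|=1$, we must have $d=1$. Thus $n+1=k\ell$, which gives (b).

Assume (b), and let $\ell=(n+1)/k$, so that $\ell\ge2$. By proposition 1.3, $\mathscr{D}=\mathscr{D}_{k,\ell}$ has core $\mathscr{C}_n^k$, and its smallest covers have $\ell$ vertices. The point $\frac1k\mathbf 1$ lies in $P(\mathscr{D})$ and has coordinate sum $n/k<\ell$. Hence $\mathscr{D}$ is not ideal. It does not pack either, since $\ell$ disjoint edges would need at least $n+1$ vertices.

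It remains to check the MFMC property for the deletion $\mathscr{D}\setminus u$ and the contraction $\mathscr{D}/u$ of each vertex $u$. Let non negative integer weights $w$ be given on $\mathbb{Z}_n\setminus\{u\}$.

For the deletion, extend $w$ by $w_u=0$. Then $\tau$ and $\nu$ take the same values in $\mathscr{D}\setminus u$ as in $\mathscr{D}$. The $B_i$ are covers of $\mathscr{D}$, so (2) gives

$$w(\mathbb{Z}_n)=\sum_{i\,:\,u\in A_i}w(B_i)\ge k\,\tau(\mathscr{D},w).$$

Theorem 1.4 now yields $\nu=\tau$.

For the contraction, let $t=\tau(\mathscr{D}/u,w)$. This is the least weight of a cover of $\mathscr{D}$ avoiding $u$, and such covers exist because $k\ge2$. Extend $w$ by $w_u=kt$. Then $\tau(\mathscr{D},w)=t$ and $w(\mathbb{Z}_n)\ge kt$. By theorem 1.4, there are $t$ edges of $\mathscr{D}$ with sum at most $w$. After removing $u$, each of them contains an edge of $\mathscr{D}/u$. This proves (c). $\square$

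**Proof of corollary 1.5.** The clutters $\mathscr{D}_{k,\ell}$ give existence. Conversely, the result of [5] quoted above gives $n=k\ell-1$; this also holds for the triangle $\mathscr{J}_2$. Since $k,\ell\le n$, it follows that $k,\ell\ge2$. $\square$

The remaining results concern arbitrary mni clutters with a prescribed core. We first record the standard fact that the core determines the smallest covers.

**Lemma 2.2** *Suppose $A$ and $B$ are any circulant 0-1 matrices of order $n\ge3$ with $AB^T=J+I$. If the rows of $A$ form the core of an mni clutter $\mathscr{C}$, then the rows of $B$ are covers of $\mathscr{C}$.*

**Proof.** Both matrices are non singular. In particular the core has $n$ edges, and theorem 1.1 applies. Let $k$ be the row sum of $A$, and let $B'$ be the matrix of the core of $b(\mathscr{C})$, ordered so that $AB'^T=J+dI$. Since $AJ=kJ$,

$$B'^T=A^{-1}\bigl(d(J+I)-(d-1)J\bigr)=dB^T-\frac{d-1}{k}J .$$

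The matrix $B$ has a zero entry and $B'$ is non negative. So $d=1$ and $B'=B$. $\square$

We return to $n=k\ell-1$ and the sets $A_i$ and $B_i$ of section 1. For $X\subset\mathbb{Z}_n$, let

$$F(X)=\{i\in\mathbb{Z}_n : |X\cap B_i|\ge2\}.$$

The sequences in the next lemma describe minors $\mathscr{C}_{2\ell+1}^2$ of $\mathscr{C}_n^k$. Its proof applies duality to an inequality of the kind that Argiroffo and Bianchi [3] associate with such minors.

**Lemma 2.3** *Suppose $\mathscr{C}$ is mni with core $\mathscr{C}_n^k$, and $(a_j)_{j\in\mathbb{Z}}$ is a strictly increasing sequence of integers such that*

$$a_{j+2\ell+1}=a_j+n\qquad\text{and}\qquad a_{j+2}-a_j\le k<a_{j+3}-a_j\qquad\text{for all } j. \tag{6}$$

*Let $R\subset\mathbb{Z}_n$ be the set of its $2\ell+1$ residues. Then $\mathscr{C}$ has an edge $X$ outside its core such that $F(X)\subset R$ and, for every $j$, $F(X)$ contains the residue of $a_j$ or that of $a_{j+1}$.*

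**Proof.** If $a_j\le u<a_{j+1}$, then (6) shows that $u$ lies in both $A_{a_{j-1}}$ and $A_{a_j}$. Hence

$$w:=\sum_{i\in R}A_i-\mathbf 1\ \ge\ \mathbf 1 .$$

For $x\in P(\mathscr{C})$, it follows that

$$w\cdot x\ge\max\{\mathbf 1\cdot x,\ 2\ell+1-\mathbf 1\cdot x\}.$$

By theorem 1.1(ii), at each vertex of $P(\mathscr{C})$ the sum $\mathbf 1\cdot x$ is either an integer or equal to $n/k<\ell$. So $w\cdot x\ge\ell+1$ at every vertex, and hence on all of $P(\mathscr{C})$. By linear programming duality, there are numbers $\lambda_X\ge0$, indexed by the edges of $\mathscr{C}$, such that

$$\sum_X\lambda_X=\ell+1\qquad\text{and}\qquad\sum_X\lambda_XX\le w. \tag{7}$$

Put $u_j=a_{j+2}-1$, and let $Q$ be the set of the $2\ell+1$ residues of the $u_j$. By (6), $u_j$ lies in $A_{a_j}$ and $A_{a_{j+1}}$, and in no other $A_i$ with $i\in R$. Thus $w(Q)=2\ell+1$. By (7), some edge $X$ with $\lambda_X>0$ satisfies $|X\cap Q|\le1$. Every $A_i$ contains at least two points of $Q$, because $u_{j+2}-u_j\le k$ for all $j$. So $X$ is outside the core, and $|X|>k$.

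For $i\notin R$, equation (1) gives $w(B_i)=(2\ell+1)-\ell=\ell+1$. By lemma 2.2, every edge meets $B_i$, so (7) forces $|X\cap B_i|=1$. Therefore $F(X)\subset R$.

Finally, (2) gives

$$\sum_{i\,:\,u_j\in A_i}|X\cap B_i|\ge|X|>k .$$

This sum has $k$ terms, so $u_j\in A_i$ for some $i\in F(X)$. As $i\in R$, it is the residue of $a_j$ or of $a_{j+1}$. $\square$

**Proof of theorem 1.6.** Let $\mathscr{C}$ be mni with core $\mathscr{C}_n^k$, and put $h=\lfloor k/2\rfloor\ge3$. Choose non negative integers $\delta_1,\dots,\delta_\ell$ with sum $h-1$ and with $\delta_1=\delta_\ell=0$. There are $\binom{h+\ell-4}{h-1}$ choices.

For each choice, define $(a_j)$ by taking $a_0=0$ and repeating periodically the following $2\ell+1$ consecutive differences:

$$h,\ \ k-h-\delta_1,\ \ h,\ \ k-h-\delta_2,\ \ \dots,\ \ h,\ \ k-h-\delta_\ell,\ \ h-2 .$$

These are positive and add up to $k\ell-(h-1)+(h-2)=n$. Any two cyclically consecutive ones add up to at most $k$. Any three cyclically consecutive ones add up to one of

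$$k+h-\delta_i,\qquad 2k-h-\delta_i-\delta_{i+1},\qquad k+h-2,$$

and each of these exceeds $k$. Thus (6) holds, and lemma 2.3 provides an edge $X$ outside the core.

We claim that $X$ determines the choice of the $\delta_i$. Put $c_i=\delta_1+\dots+\delta_i$, with $c_0=0$. The terms $a_0,\dots,a_{2\ell}$ lie in $[0,n-1]$, and

$$\begin{aligned}
a_{2i}&=ik-c_i\in(ik-h,\ ik] &&\text{for } 0\le i\le\ell,\\
a_{2i+1}&=ik-c_i+h\in(ik,\ ik+h] &&\text{for } 0\le i<\ell .
\end{aligned}$$

These intervals are pairwise disjoint and do not depend on the choice. For each $i<\ell$, lemma 2.3 shows that $F(X)$, regarded as a subset of $[0,n-1]$, has an element in $(ik-h,\,ik+h]$. That element is $a_{2i}$ if it is at most $ik$, and $a_{2i+1}$ otherwise. In either case it determines $c_i$. This proves the claim, and with it the lower bound.

For the upper bound, let $X$ be an edge of $\mathscr{D}_{k,\ell}$ outside the core, so that $0\in X$. In the cyclic ordering $0,k,2k,\dots,(n-1)k$, the $B_i$ are the blocks of $\ell$ consecutive terms. Let $0=x_0<\dots<x_{m-1}$ be the positions of the elements of $X$ in this ordering, and put $x_m=n$.

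By minimality of $X$, removing any non zero element leaves some $B_i$ unmet. Hence $x_{s+1}-x_{s-1}>\ell$ for $1\le s<m$. If $m\ge2k$, this gives $x_{2k}>k\ell>n$, which is impossible. So $X$ has at most $2k-2$ non zero elements, and there are at most $n^{2k-2}$ such edges. $\square$

**Proof of theorem 1.7.** Let $T=\{pb+mpb' : 0\le b,b'<q\}$. In this proof we put $A_i=i+S$ and $B_j=j-T$, for $i,j\in\mathbb{Z}_n$. The sum of an element of $S$ and an element of $T$ has the form

$$(a+pb)+m(a'+pb'). \tag{8}$$

Each of $0,1,\dots,m^2-1=n$ has exactly one such expression. Hence (1) holds for these sets, and the $A_i$ are the rows of a thin Lehman matrix.

Suppose they form the core of an mni clutter $\mathscr{C}$. By lemma 2.2, every $B_j$ is a cover of $\mathscr{C}$. We will find a non ideal proper minor.

Let $H$ be the subgroup of $\mathbb{Z}_n$ formed by the multiples of $m+1$. It has $m-1=pq-1$ elements. Both parentheses in (8) lie in $[0,m-1]$, and $m\equiv-1\pmod{m+1}$. So (8) is a multiple of $m+1$ exactly when $a=a'$ and $b=b'$. It follows that $|S\cap H|=p$ and $|T\cap H|=q$.

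It also follows that, if $s\in S$, $t\in T$ and $s+t\in H$, then $s\in H$. A common element $i+s=j-t$ of $A_i$ and $B_j$ satisfies $s+t=j-i$. Therefore

$$A_i\cap B_j\subset H\qquad\text{for all } i,j\in H. \tag{9}$$

Let $N=\bigl(\bigcup_{i\in H}A_i\bigr)\setminus H$. Obtain $\mathscr{C}'$ from $\mathscr{C}$ by contracting $N$ and deleting all vertices outside $H\cup N$. This is a proper minor with vertex set $H$.

Every edge of $\mathscr{C}'$ has the form $X\cap H$ for some edge $X\subset H\cup N$ of $\mathscr{C}$. For $j\in H$, the cover $B_j$ misses $N$ by (9), so it meets $X\cap H$. Each element of $H$ lies in exactly $q$ of the $pq-1$ sets $B_j$ with $j\in H$. Hence every edge of $\mathscr{C}'$ has at least $\lceil(pq-1)/q\rceil=p$ vertices. Thus $\frac1p\mathbf 1\in P(\mathscr{C}')$, and this point has coordinate sum $(pq-1)/p<q$.

On the other hand, for $i\in H$ the set $A_i\cap H$ contains an edge of $\mathscr{C}'$. Each element of $H$ lies in exactly $p$ of these $pq-1$ sets. Hence every cover of $\mathscr{C}'$ has at least $\lceil(pq-1)/p\rceil=q$ vertices. So $\mathscr{C}'$ is not ideal, contradicting the assumption that $\mathscr{C}$ is mni. $\square$
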